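# Short Proofs for the Complexity Map of Conditional Preference Statements and Generalized Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fargier, Mengel and Mengin classified the complexity of queries and transformations for CP-nets, their generalizations, lexicographic preference trees and generalized additive utilities. We give a simpler proof of this classification. Their longest reduction, for counting the alternatives that dominate a given one in an acyclic CP-net, becomes a single congruence for a net with two layers. One quadratic utility gives all the NP-hardness and coNP-hardness entries for utilities, and one obstruction shows that six languages of unary statements are not closed under five transformations. Two entries that the original takes from earlier work are kept in a narrower form: comparing alternatives is shown hard, rather than complete, for acyclic CP-nets, and tractable for polytree CP-nets with binary attributes and bounded in-degree.

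## 1 Introduction

A decision-aid system cannot list a user's preferences over a combinatorial domain, so it needs a compact language for them. Some languages are numerical, like generalized additive utilities (GAIs) [BG95]. Others are ordinal, like CP-nets [BBD+04] and lexicographic preference trees [BCL+10].

Reasoning in these languages can be NP-hard or PSPACE-hard [BBD+04, GLTW08, LM19]. A knowledge compilation map [DM02] helps to choose among them by recording which operations each one supports efficiently. Fargier and Mengin began such a map for preferences [FM21], and Fargier, Mengel and Mengin extended it [FMM23]. The latter report singles out no theorem. We take its main result to be its two complexity tables, and our aim is to prove them more simply.

**Theorem 1.** *The entries of Tables 1 and 2 below hold, with the restrictions stated under Table 1.*

Our tables cover every filled cell of the tables of [FMM23]. Each cell is at least as strong as the original, except for two cells, marked † and ‡, that the report takes from [BBD+04]. No result of [FM21, FMM23] is used in the proof. There are three main simplifications.

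- **Counting in CP-nets.** The reduction in [FMM23], the only earlier one that we know, checks a vertex cover along a chain of attributes and then releases a block of padding attributes. It needs an induction along the chain, a decomposition of the successful runs and a bound on the unsuccessful ones. Our net has more attributes but no chain. Its count is exactly $\sum_S 2^{n\,e(S)}$, where $S$ ranges over the vertex sets of an $n$-vertex graph and $e(S)$ is the number of edges inside $S$. Modulo $2^n$, this is the number of independent sets.
- **Optimization in GAIs.** One utility replaces three variants of a colouring reduction. It also gives the hardness of projections directly, without a self-reduction through conditioning.
- **Closure.** One obstruction on two attributes replaces seven separate counterexamples.

Four cells improve along the way, using ternary attributes. Equivalence is PSPACE-complete for two languages where the report shows coNP-hardness, and polytree CP-nets are not closed under either optimistic projection.

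The tools are familiar. Monotone swap sequences and padding already occur in [FMM23]. Replicating edges is standard in counting complexity [JVW90], as are digit encodings [Kar72] and the quadratic formulation of independent sets [BH02]. Our PSPACE reduction is in the spirit of those of [GLTW08]. The tractability proofs and the coNP-hardness of equivalence essentially follow [BBD+04, FMM23], and are included to make the proof complete.

Sections 2 and 3 give the definitions. Section 4 shortens the report's long expressiveness proof; its other results on expressiveness and succinctness are not treated. Sections 5 and 6 deal with queries and transformations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Combinatorial Domains

We consider finitely many attributes, each with an explicitly listed domain of at least two values. An *alternative* $o$ gives a value to every attribute, and $o[U]$ is its restriction to a set $U$ of attributes. Instantiations of disjoint sets are combined by juxtaposition.

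### 2.2 Preference Relations

A preference relation is a preorder $\succeq$ on the alternatives. We write $o\succ o'$ if $o\succeq o'$ holds and $o'\succeq o$ does not, $o\sim o'$ if both hold, and $o\bowtie o'$ if neither does. An alternative $o$ is *undominated* if no $o'$ satisfies $o'\succ o$. For $R\in\{\succeq,\succ\}$, the *$R$-cut* of $o$ is
$$\mathrm{CUT}^{R,o}=\{o'\neq o : o'\,R\,o\}.$$

## 3 Languages

### 3.1 Conditional Preference Statements

A statement has the form $\alpha\mid V: w\ge w'$. Here $w$ and $w'$ instantiate a nonempty set $W$ of *swapped* attributes and differ on each of them. The set $V$ of *free* attributes is disjoint from $W$, and $\alpha$ is a propositional formula on attributes outside $V\cup W$. We omit $V$ when it is empty.

The statement allows the *improving swap* $p\to q$ when $p\models\alpha$, $p[W]=w'$, $q[W]=w$, and $p,q$ agree outside $V\cup W$. For a set $\varphi$ of statements, $q\succeq_\varphi p$ means that $p$ reaches $q$ by zero or more improving swaps.

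These sets form the language CP. The sublanguage 1-CP requires $|W|=1$. In 1-CP⋫, moreover, $V=\emptyset$. In 1-CP⋫∧, moreover, every $\alpha$ is a conjunction of literals.

### 3.2 CP-nets

A CP-net has a directed graph on the attributes. For every attribute and every instantiation of its parents, it lists a *rule*, which is a linear order on the domain of that attribute. An improving swap moves one attribute one step up in the order selected by its parents. Thus CP-nets belong to 1-CP⋫∧. A net is *acyclic*, or a *polytree*, if its graph is.

### 3.3 Lexicographic Preference Trees

An LP-tree is a rooted tree whose nodes $N$ carry possibly empty sets $\mathrm{Var}(N)$ of attributes, with no attribute repeated on a branch. An inner node has either one child, or one child for each instantiation of $\mathrm{Var}(N)$. Every alternative therefore determines a branch.

Each node has rules $\alpha:\ \ge$, where $\ge$ is an explicitly listed partial order on the instantiations of $\mathrm{Var}(N)$. The condition $\alpha$ concerns attributes of ancestors that have one child, and every alternative satisfies exactly one condition at $N$.

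The first node on the branch of $o$ at which $o$ and $o'$ differ, if there is one, *decides* the pair. For $o\ne o'$, we have $o\succeq o'$ when such a node exists and its applicable rule ranks $o$ above $o'$.

This language is LPT. We write Lex for the ordinary lexicographic orders: the tree is a path with one node per attribute, and each node has one unconditional linear order. These are the complete linear 1-LP-trees of [FMM23].

### 3.4 GAI Decompositions

A GAI is a sum $g$ of functions, each given by a table on a subset of the attributes. Entries are rationals written in binary, or $-\infty$. We have $o\succeq o'$ when $g(o)\ge g(o')$. In $\mathrm{GAI}_k$, every table involves at most $k$ attributes.

## 4 Expressiveness

The report proves that the arity hierarchy is strict by expanding utilities in a basis of monomials and eliminating the coefficients by induction. An alternating sum suffices. This result is not needed for Theorem 1.

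**Proposition 2.** *For every $k\ge1$, some preorder is representable in $\mathrm{GAI}_{k+1}$ but not in $\mathrm{GAI}_k$.*

## 5 Queries

Table 1 concerns the following queries.

- **Consistency:** is the preorder antisymmetric?
- **$R$-comparison:** given $o\neq o'$, does $o\,R\,o'$ hold?
- **Equivalence:** do two formulas define the same preorder?
- **Top-$p$:** given a list $S$ of alternatives and $p<|S|$, output $p$ of them so that each is preceded by all members of $S$ that strictly dominate it.
- **Undominated check and extract:** test whether a given alternative is undominated, or find one that is.
- **$R$-cut extraction and counting:** find a member of $\mathrm{CUT}^{R,o}$ or report that it is empty, or compute its size.

As in [FMM23], hardness for problems other than decision problems is under polynomial-time Turing reductions. Completeness of cut extraction refers to deciding whether the cut is nonempty.

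| | GAI, GAIₖ (k ≥ 2) | GAI₁ | CP, 1-CP⋫, 1-CP⋫∧ | CP-nets | acyclic CP-nets | polytree CP-nets | LPT |
|---|---|---|---|---|---|---|---|
| consistency | | | PSPACE-c | | always | always | always |
| ≽, ≻, ⋈-comparison | P | P | PSPACE-c | hard | hard † | P ‡ | P |
| ∼-comparison | P | P | PSPACE-c | | never | never | P |
| equivalence | | | PSPACE-c | | P | P | hard |
| top-p | P | P | | | P | P | P |
| undominated check | coNP-c | P | PSPACE-c | | P | P | P |
| undominated extract | hard | P | | | P | P | P |
| ≽-cut extraction | NP-c | P | P | P | P | P | P |
| ≻-cut extraction | NP-c | P | PSPACE-c | | P | P | P |
| ≻-cut counting | #P-c | #P-c | PSPACE-hard | #P-hard | #P-hard | | P |

**Table 1: Queries.** P means polynomial time, "-c" means complete, and "hard" means NP-hard or coNP-hard. Blank cells make no claim.

† The table in [FMM23] prints completeness, although the corresponding proposition states only hardness. The membership results that it cites [BBD+04, Theorems 15 and 16] cover subclasses of acyclic nets. We do not prove membership.

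‡ For binary attributes and bounded in-degree. These are the assumptions of the underlying algorithm [BD03]; the table in [FMM23] omits them.

Besides NPSPACE = PSPACE, we use the following published results. The first group is classical, and the report relies on the other two as well.

- **(F1)** Deciding whether a graph has an independent set of size at least $t$ is NP-complete [Kar72]. Counting independent sets, equivalently the models of a monotone 2-CNF, is #P-complete [Val79]. Validity of DNF formulas is coNP-complete [Coo71].
- **(F2)** Consistency and $\succeq$-comparison are PSPACE-complete for 1-CP⋫∧ [GLTW08, Sections 4 and 5].
- **(F3)** $\succeq$-comparison is NP-hard for binary acyclic CP-nets, and polynomial for binary polytree CP-nets of bounded in-degree [BBD+04, Theorems 14 and 15; BD03].

### 5.1 Consistency, Comparisons and Optimization

We first collect the direct algorithms.

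**Proposition 3.**

1. *For CP, $\succeq$-cut extraction is polynomial.*
2. *Acyclic CP-nets are consistent. For them, equivalence, top-$p$, both undominated queries and $\succ$-cut extraction are polynomial.*
3. *LP-trees define partial orders. For them, all queries of Table 1 other than equivalence are polynomial.*
4. *Comparisons and top-$p$ are polynomial for GAI. Both undominated queries and both cut extractions are polynomial for $\mathrm{GAI}_1$.*

The PSPACE entries follow from (F2) by one construction, which lets an improving sequence restart from a fixed alternative.

**Proposition 4.** *For CP, 1-CP⋫ and 1-CP⋫∧, consistency, the four comparisons, equivalence, undominated check and $\succ$-cut extraction are PSPACE-complete, and $\succ$-cut counting is PSPACE-hard.*

**Proposition 5.** *For acyclic CP-nets, $\succ$-comparison is NP-hard and $\bowtie$-comparison is coNP-hard. Both are polynomial for binary polytree CP-nets of bounded in-degree. Equivalence is coNP-hard for LPT.*

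The result on incomparability is also proved in [LM19].

### 5.2 Cuts

The remaining lower bounds all come from independent sets.

**Proposition 6.** *$\succeq$-cut counting and $\succ$-cut counting are #P-hard for acyclic CP-nets. This holds even if all attributes are binary, each has at most two parents, and no directed path has two edges.*

Every vertex of a graph becomes an attribute that may rise from 0 to 1. Every edge becomes $n$ attributes that may rise once both endpoints have risen. A vertex set containing an edge thus contributes a multiple of $2^n$ to the count, while an independent set contributes 1.

**Example 1.** Take a single edge, so that $n=2$. The all-zero alternative reaches $1+1+1+4=7$ alternatives, itself included. The graph has $7\bmod 4=3$ independent sets.

**Proposition 7.** *$\succ$-cut counting is #P-complete for GAI and for every $\mathrm{GAI}_k$ with $k\ge1$.*

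**Proposition 8.** *For GAI and every $\mathrm{GAI}_k$ with $k\ge2$, both cut extractions are NP-complete, undominated check is coNP-complete, and undominated extract is NP-hard.*

## 6 Transformations

A transformation must return a formula of the input language. *Conjunction* and *disjunction* ask for the intersection and the union of two preorders. The other transformations eliminate a set $U$ of attributes; the projections are due to Besnard, Lang and Marquis [BLM06]. Let $u,u'$ range over instantiations of $U$, and $v,v'$ over instantiations of the other attributes. The new relation contains $(v,v')$ under the following conditions.

- **Conditioning** on a given $u$: $uv\succeq uv'$.
- **Lower projection:** $\forall u\ \ uv\succeq uv'$.
- **Weak optimistic projection:** $\forall u'\,\exists u\ \ uv\succeq u'v'$.
- **Strong optimistic projection:** $\exists u\,\forall u'\ \ uv\succeq u'v'$.

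By the *unary languages* we mean 1-CP, 1-CP⋫, 1-CP⋫∧, CP-nets, acyclic CP-nets and polytree CP-nets. As in [FMM23], they allow arbitrary finite domains.

| | GAI, GAIₖ (k ≥ 2) | GAI₁ | CP | unary languages | LPT | Lex |
|---|---|---|---|---|---|---|
| conditioning | P | P | | out | P | P |
| conjunction | out | out | | out | | out |
| disjunction | out | out | out | out | out | out |
| lower projection | out | P | | out | | P |
| weak optimistic projection | NP-hard | P | | out | | P |
| strong optimistic projection | NP-hard | P | | out | | P |

**Table 2: Transformations.** "Out" means that some result has no representation in the language.

### 6.1 Conditioning and Variable Elimination

**Proposition 9.** *Conditioning is polynomial for GAI, every $\mathrm{GAI}_k$, LPT and Lex. The three projections are polynomial for $\mathrm{GAI}_1$ and Lex. Both optimistic projections are NP-hard for GAI and every $\mathrm{GAI}_k$ with $k\ge2$, even onto one binary attribute.*

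For the unary languages, the obstacle is that a statement which changes two attributes cannot restrict the values of the free one.

**Lemma 1.** *Let $\succeq$ be a preorder on two attributes $A$ and $C$, with domains $\{a,\bar a\}$ and $\{c_1,c_2,c_3\}$. Suppose that, for all values $x,x'$ of $A$,*
$$\text{(i) } ac_2\succeq \bar ac_1,\qquad \text{(ii) } xc_2\not\succeq xc_1,\qquad \text{(iii) } xc_3\not\succeq x'c_1 .$$
*Then $\succeq$ is not representable in 1-CP.*

**Proposition 10.** *Each of conditioning, conjunction and the three projections can take polytree CP-nets, with domains of size at most three, to a preorder outside 1-CP. Hence no unary language is closed under any of them.*

### 6.2 Conjunction and Disjunction

The remaining entries come from a loss of transitivity or of completeness.

**Proposition 11.** *No language of Table 2 is closed under disjunction. GAI, $\mathrm{GAI}_k$ with $k\ge1$, and Lex are not closed under conjunction. GAI and $\mathrm{GAI}_k$ with $k\ge2$ are not closed under lower projection.*

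Propositions 3 to 8 and (F3) give Table 1, since query algorithms apply to sublanguages and query lower bounds apply to larger languages. Propositions 9 to 11 give Table 2. This proves Theorem 1.

## 7 Conclusion

The negative entries of the map need little structure. Counting is hard for CP-nets with two layers, optimistic projection of a quadratic utility is hard onto one attribute, and closure fails on paths of at most three attributes. The blank cells, notably cut counting for polytree CP-nets, are not settled here. Neither are the stronger forms of the cells † and ‡.

## A Proofs for Section 4 (Expressiveness)

**Proof of Proposition 2.** On $\{0,1\}^{k+1}$, let $\mathbf 0$ be the unique worst alternative and let all others be tied. One table represents this preorder. Suppose that $g\in\mathrm{GAI}_k$ does too.

Each term of $g$ ignores some attribute. No term takes the value $-\infty$, since two alternatives would then be worst. Flipping the ignored attribute shows that $\sum_o(-1)^{o_1+\dots+o_{k+1}}f(o)=0$ when $f$ is a term of $g$ or a constant. But $g$ minus a suitable constant is nonzero exactly at $\mathbf 0$, so its alternating sum is nonzero. This is a contradiction. ∎

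## B Proofs for Section 5 (Queries)

**Proof of Proposition 3.** Polynomial $\succ$-comparison gives polynomial top-$p$: repeatedly output and remove a member of $S$ that no remaining member strictly dominates.

*1.* The $\succeq$-cut of $o$ is nonempty exactly when an improving swap leaves $o$. Look for a statement with $o\models\alpha$ and $o[W]=w'$, and replace $w'$ by $w$.

*2.* Number the attributes topologically. Let $r_i(o)$ be the position, counted from the bottom, of the $i$th value of $o$ in the order selected by its parents. An improving swap on attribute $i$ increases $r_i$ and preserves $r_1,\dots,r_{i-1}$. So the vector $r$ increases lexicographically.

This proves consistency, and sorting by decreasing $r$ answers top-$p$. Choosing best values in topological order maximizes $r$ and gives an undominated alternative. By consistency the two cuts coincide, so part 1 answers $\succ$-cut extraction and undominated check.

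Consistency also implies that alternatives differing on one attribute are ordered exactly as the applicable rule says. These pairs generate the preorder. Two nets are therefore equivalent exactly when, for each attribute, any two rules (one from each net) with compatible parent instantiations give the same order. This can be checked in polynomial time.

*3.* The deciding node of a pair and its applicable rule are the same for both members, and are found by descending the tree. This gives comparisons and antisymmetry. If $o\succ o'\succ o''$, both deciding nodes lie on the branch of $o'$. The higher one decides $\{o,o''\}$ in favour of $o$; when they coincide, this uses the transitivity of the local order. So the relation is transitive.

Both cuts of $o$ are the same disjoint union. It has one part for each node $N$ on the branch of $o$ and each $w$ strictly above $o[\mathrm{Var}(N)]$ in the applicable rule. That part consists of all alternatives that agree with $o$ at the ancestors of $N$ and take the value $w$ at $N$. Its size is the product of the remaining domain sizes. This gives counting, extraction and undominated check. To find an undominated alternative, descend the tree choosing a maximal value at each node, and fill in the other attributes arbitrarily.

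*4.* Comparisons only require evaluating $g$. For $g=\sum_X g_X$, maximizing each $g_X$ gives an optimal alternative. Comparing it with $o$ answers undominated check and $\succ$-cut extraction. For the $\succeq$-cut, try all changes of one attribute of $o$. If each lowers $g$ strictly, then $g(o)$ is finite and $o[X]$ is the unique maximizer of every $g_X$, so the cut is empty. ∎

**Proof of Proposition 4.** Guessing swaps one at a time decides $\succeq$ in nondeterministic polynomial space. The other upper bounds follow by looping over alternatives or pairs of alternatives. Consistency and $\succeq$-comparison are hard by (F2).

For the other lower bounds, take $\varphi\in$ 1-CP⋫∧ and alternatives $s\ne t$. Add an attribute with values $0,1,2$, called the layer, and allow exactly these swaps:

- $(p,0)\to(q,0)$ whenever $\varphi$ allows $p\to q$;
- $(p,0)\to(p,1)$ for every $p$;
- $(p,1)\to(q,1)$ whenever $p$ and $q$ differ on one attribute;
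- $(s,1)\to(s,0)$ and $(t,0)\to(t,2)$.

Polynomially many statements of 1-CP⋫∧ describe them. Put $o=(s,0)$. Everything in layers 0 and 1 reaches $o$. In turn, $o$ reaches all of layer 1, and it reaches $(p,0)$ exactly when $p\succeq_\varphi s$. Layer 2 is entered only from $(t,0)$, and no swap starts in it. Hence $t\succeq_\varphi s$ is equivalent to each of the following:

- $(t,2)\succ o$;
- $(t,2)$ and $o$ are comparable;
- $(t,0)\sim o$;
- $\mathrm{CUT}^{\succ,o}\neq\emptyset$, that is, $o$ is not undominated;
- adding the swap $(t,1)\to(t,0)$, which takes one statement, does not change the preorder.

The last item uses $(t,1)\sim o$. Now apply (F2) and the closure of PSPACE under complement. ∎

**Proof of Proposition 5.** In an acyclic net, $\succ$ and $\succeq$ agree on distinct alternatives. If we add an isolated binary attribute that prefers 1, then $(o,1)\bowtie(o',0)$ holds exactly when $o\not\succeq o'$. So (F3) gives both lower bounds. It also gives the upper bounds, since two $\succeq$-comparisons answer any comparison.

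For equivalence, take a DNF formula $\delta$. Take a lexicographic order on its variables followed by a new attribute $Z$, whose rule is $\top: z>\bar z$. Replace that rule by $\delta:z>\bar z$ and $\neg\delta:\bar z>z$. The resulting LP-tree is equivalent to the original one exactly when $\delta$ is valid. ∎

In the next three proofs, $G$ is a graph with $n$ vertices and, without loss of generality, at least one edge. We write $e(S)$ for the number of edges inside a vertex set $S$, and $i(G)$ for the number of independent sets. Thus $i(G)<2^n$. Each vertex $v$ has a binary attribute $x_v$, and we identify an instantiation of these attributes with $S=\{v:x_v=1\}$.

**Proof of Proposition 6.** Each $x_v$ has no parent and prefers 1. For every edge $uv$, add $n$ binary *edge attributes* with parents $x_u$ and $x_v$. Each prefers 1 if both parents are 1, and prefers 0 otherwise. The net has polynomial size and the required shape.

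Call an alternative *supported* if every edge attribute equal to 1 has both parents equal to 1. In a supported alternative, every attribute equal to 1 has its preferred value. An improving swap can therefore only turn a 0 into a 1, and by the rules the result is again supported. Conversely, the all-zero alternative $\mathbf 0$ reaches every supported alternative, by raising first the required vertex attributes and then the required edge attributes.

So both cuts of $\mathbf 0$ consist of the supported alternatives other than $\mathbf 0$. Given $S$, a supported alternative has $n\,e(S)$ unconstrained edge attributes, and the others are 0. Hence, for either cut,
$$1+|\mathrm{CUT}^{R,\mathbf 0}|=\sum_S 2^{\,n\,e(S)}\equiv i(G)\pmod{2^n}.$$
Since $i(G)<2^n$, one count determines $i(G)$, and (F1) applies. ∎

**Proof of Proposition 7.** Membership holds because comparisons are polynomial. For hardness, list the edges as $u_jv_j$ for $0\le j<m$, add a binary attribute $z_j$ for each, and put
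$$g=\sum_j 4^j\,(x_{u_j}+x_{v_j}+z_j).$$
This function is linear, so it is in $\mathrm{GAI}_1$. The brackets are its digits in base 4. It equals $T=\sum_j4^j$ exactly when $S$ is independent and every $z_j$ equals $1-x_{u_j}-x_{v_j}$. So exactly $i(G)$ alternatives have utility $T$.

Let $o$ have $S=\emptyset$ and all $z_j=1$, and obtain $o'$ from $o$ by setting $z_0=0$. Then $g(o)=T$ and $g(o')=T-1$. As $g$ takes integer values,
$$|\mathrm{CUT}^{\succ,o'}|-|\mathrm{CUT}^{\succ,o}|=i(G).\qquad ∎$$

**Proof of Proposition 8.** A member of a cut is a polynomially checkable witness, which gives the upper bounds. For hardness, take an integer $t$, add one binary attribute $y$, and put
$$g(S,y)=(1-2y)\,|S|-e(S)+y\,\bigl(t-\tfrac12\bigr).$$
This is a polynomial of degree two in the attributes, so it is in $\mathrm{GAI}_2$.

For $y=0$, the maximum of $g$ is the largest size $\mu$ of an independent set. Indeed, an independent set $S$ has value $|S|$. For any $S$, deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $|S|-e(S)$.

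For $y=1$, the maximum is $t-\frac12$, attained only at $o=(\emptyset,1)$.

If $\mu<t$, then $o$ is the unique optimum and both its cuts are empty. If $\mu\ge t$, then $o$ is strictly dominated and both its cuts are nonempty. Each of the four queries distinguishes these cases, and (F1) applies. ∎

## C Proofs for Section 6 (Transformations)

Suppose that every $v$ has an extension $v^*$ that dominates all extensions of $v$. Then
$$\text{either optimistic projection contains }(v,v')\iff v^*\succeq v'^*.\tag{1}$$
Indeed, the right side implies the strong condition, which implies the weak one. The weak condition, applied to $v'^*$, gives $v^*\succeq uv\succeq v'^*$ for some $u$.

**Proof of Proposition 9.** To condition a GAI on $u$, keep the table rows compatible with $u$ and erase the attributes of $U$. In an LP-tree, keep the branches and the pairs of the local orders that are compatible with $u$, erase the attributes of $U$, and substitute $u$ in the conditions. The pair $v,v'$ is then decided by the same node and rule as $uv,uv'$ was. In Lex, also delete the emptied nodes.

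In $\mathrm{GAI}_1$, write $g(uv)=f(u)+h(v)$. If $\max f=-\infty$, all three projections tie all alternatives. Otherwise $h$ represents all three. For the lower projection, a finite $f(u)$ cancels and an infinite one imposes nothing. For the optimistic projections, $\max f$ cancels in (1).

A lexicographic order is additive: read the ranks of the values as digits in a sufficiently large base. Its projections are therefore obtained by deleting the nodes of $U$.

Finally, project the utility from the proof of Proposition 8 onto $y$. By (1), either optimistic projection has $0\succeq1$ exactly when $\mu\ge t$. This comparison can be read from the output in polynomial time. ∎

**Proof of Lemma 1.** Suppose that a formula of 1-CP represents $\succeq$. By (i), an improving sequence leads from $\bar ac_1$ to $ac_2$. It avoids $c_3$ by (iii), so it contains a swap $x'c_1\to xc_2$. By (ii), $x\neq x'$.

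The statement allowing this swap has one swapped attribute, so the other attribute is free. If $A$ is free, the statement also allows $xc_1\to xc_2$, contrary to (ii). If $C$ is free, it also allows $x'c_1\to xc_3$, contrary to (iii). ∎

**Proof of Proposition 10.** In all the nets below, $A$ has no parent and prefers $a$. The order on $C$ is either *normal*, $c_1>c_2>c_3$, or *switched*, $c_2>c_1>c_3$. No improving swap changes $C$ to $c_3$, so every result satisfies (iii). By consistency, replacing $c_1$ by $c_2$ in an alternative gives a dominating alternative exactly when the applicable order is switched. It remains to check (i) and (ii).

*Conjunction.* Take two nets with graph $A\to C$. In one, the order is switched only under $a$; in the other, only under $\bar a$. Both satisfy (i). For each value of $A$, one of them uses the normal order, so their conjunction satisfies (ii).

For the other transformations, use the graph $A\to B\to C$ and eliminate $B$. The order on $B$ is $b_1>b_2>b_3$ under $a$, and the reverse under $\bar a$. The order on $C$ is switched exactly when the value of $B$ is in a set $T$ containing $b_2$. There is an improving sequence
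$$\bar ab_1c_1\to\bar ab_2c_1\to\bar ab_3c_1\to ab_3c_1\to ab_2c_1\to ab_2c_2\to ab_1c_2.\tag{2}$$

*Conditioning.* Take $T=\{b_2\}$ and condition on $b_1$. The two ends of (2) give (i), and $b_1\notin T$ gives (ii).

*Optimistic projections.* Take the same $T$. The best extensions in (1) use $b_1$ under $a$ and $b_3$ under $\bar a$. Sequence (2) shows $ab_1c_2\succeq\bar ab_3c_1$, which gives (i). Since $b_1,b_3\notin T$, (ii) holds.

*Lower projection.* Take $T=\{b_2,b_3\}$. Sequence (2) shows $abc_2\succeq\bar abc_1$ for $b=b_1$ and $b=b_2$. For $b=b_3$, use $\bar ab_3c_1\to ab_3c_1\to ab_3c_2$. This gives (i), and $b_1\notin T$ gives (ii).

Lemma 1 applies in each case. Every unary language contains the polytree CP-nets and is contained in 1-CP, which proves the last claim. ∎

**Proof of Proposition 11.** Every language of Table 2 represents the orders $c_1>c_2>c_3$ and $c_3>c_1>c_2$ on one attribute. Their union contains $(c_2,c_3)$ and $(c_3,c_1)$ but not $(c_2,c_1)$, so it is not a preorder.

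GAIs and lexicographic orders leave no pair incomparable. However, the conjunction of the two opposite orders on a binary attribute makes its two values incomparable. So does the lower projection onto $y$ of the $\mathrm{GAI}_2$ utility $(x-y)^2$, where $x,y\in\{0,1\}$. ∎
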